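# A Lower Bound on Level Fluctuations for the Rosenzweig–Porter Model with General Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $N\times N$ diagonal matrix with independent Gaussian entries, perturbed by an independent Hermitian matrix $V$ with $g=\langle\operatorname{tr}V^2\rangle=o(N)$. For a GUE perturbation, Altland, Janssen and Shapiro found a Lorentzian term in the level correlation function. We prove that this term is an asymptotic lower bound on the variance of level counts in narrow windows, for every $V$ whose operator norm tends to zero. As $g\to\infty$, Gaussian perturbations attain the bound for Lorentzian windows on the scale of the golden-rule width. For nonrandom $V$ of any norm, the bound for Lorentzian windows holds up to constants after averaging over the window position. For such $V$ the levels are also Poissonian if $g\to0$, and have compressibility one if $g$ stays bounded. Away from the band centre, a rank-one example shows that the sharp bound needs the norm condition.

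## I. INTRODUCTION

Uncorrelated energy levels acquire repulsion and rigidity when they are coupled. The standard model of this process is the Rosenzweig–Porter (RP) ensemble [1],

$$H=H_0+V,\qquad (H_0)_{ij}=\varepsilon_i\delta_{ij}. \tag{1}$$

The $\varepsilon_i$ are independent with density $p(\varepsilon)=\pi^{-1/2}e^{-\varepsilon^2}$, and $V$ is an off-diagonal Gaussian random matrix. At a fixed energy $E$, the strength of the perturbation, the level spacing and the golden-rule width are

$$g=\langle\operatorname{tr}V^2\rangle,\qquad \Delta=\frac1{Np(E)},\qquad \Gamma=\frac{\pi p(E)\,g}{N}. \tag{2}$$

We put $c=\Delta/(2\Gamma)$, which equals $1/(2g)$ at the band centre. The local statistics of the RP model is Poissonian for $g\to0$, of Wigner–Dyson type for $g\to\infty$, and critical for fixed $g$.

Altland, Janssen and Shapiro [2] wrote its correlation function, at an energy difference $s\Delta$, as $R_1+R_2$. By summing diagrams they found

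$$R_1(s)=\frac1{\pi c}\,\frac1{s^2+c^{-2}}. \tag{3}$$

This term limits the rigidity of the spectrum in two ways. For small $c$ it overtakes the Wigner–Dyson correlations already at $s\sim c^{-1/2}$. For fixed $c$ it holds the level compressibility at the Poisson value $\chi=1$.

Here we ask whether a better perturbation of the same strength can remove these limits. One might concentrate $V$ in a few entries or a few eigenvectors, or correlate its phases. We therefore keep $H_0$ and the definitions (2), and let $V$ be any Hermitian matrix, random or not, that is independent of $H_0$.

Our main result is that (3) is a lower bound. Suppose that $\|V\|\to0$ in probability and $g=o(N)$. Then the number $\mathcal N$ of levels in $[E,E+L\Delta)$, for any $L=o(N)$, satisfies

$$\operatorname{Var}\mathcal N\ \ge\ (1-o(1))\,\frac2\pi\Big[L\arctan(cL)-\frac{\ln(1+c^2L^2)}{2c}\Big]. \tag{4}$$

The right side is the crossover function that has been computed for several particular ensembles of $V$ [3–5]. The inequality needs no assumption on the structure of $V$ or on its distribution beyond those just stated.

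Section II proves (4), for general window shapes. Section III treats nonrandom $V$ of any norm and shows that both limits found in [2] persist, the first on average over the window position. Section IV gives an example that attains the bound and one that violates it when $\|V\|\not\to0$.

## II. ANALYSIS OF THE LOCATOR EXPANSION

### A. Definitions

A *window* is a nonzero, real, right-continuous function $\varphi$ that vanishes at $\pm\infty$ and has $\int(1+|x|)\,|d\varphi(x)|<\infty$. Examples are the indicator of $[0,1)$ and the Lorentzian $1/(1+x^2)$. A window is integrable, and $\hat\varphi(t)=\int e^{\mathrm itx}\varphi(x)\,dx$ is $O(1/(1+|t|))$.

We set $f(x)=\varphi(x/\eta)$ and study $\operatorname{tr}f(H-E)$. The variance that $R_1$ alone would give to this quantity is

$$\mathcal V=\iint f(s\Delta)f(s'\Delta)R_1(s-s')\,ds\,ds'=\frac1{2\pi\Delta}\int|\hat f(t)|^2e^{-2\Gamma|t|}\,dt. \tag{5}$$

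We use two standard inequalities. Let $X$ be a square-integrable function of independent variables $y_i$, and let $X_i$ be any function that does not depend on $y_i$. Then

$$\sum_i\operatorname{Var}\langle X\,|\,y_i\rangle\ \le\ \operatorname{Var}X\ \le\ \sum_i\langle|X-X_i|^2\rangle. \tag{6}$$

The first is Bessel's inequality for the one-variable projections of $X$. The second is the Efron–Stein inequality [6].

### B. The self-energy

It is convenient to consider matrices

$$\tilde H=D+W,\qquad D=\operatorname{diag}(x_j),\qquad x_j=a_j+\sigma\xi_j.$$

Here the $\xi_j$ are independent with density $p$, the $a_j$ are arbitrary real numbers, and $W$ is nonrandom and Hermitian with zero diagonal.

Let $\tilde H^{(i)}$ be the minor without site $i$, and let $u$ be the $i$th column of $W$ without its $i$th entry. Put

$$\gamma_i=\|u\|^2,\qquad \Sigma_i(z)=\big(u,(\tilde H^{(i)}-z)^{-1}u\big),\qquad F_i(z)=z+\Sigma_i(z).$$

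For $\operatorname{Im}z>0$ the spectral theorem gives $\operatorname{Im}\Sigma_i\ge0$ and $|\Sigma_i'|\le\operatorname{Im}\Sigma_i/\operatorname{Im}z$. Taking the Schur complement gives

$$(\tilde H-z)^{-1}_{ii}=\frac1{x_i-F_i},\qquad \operatorname{tr}(\tilde H-z)^{-1}=\operatorname{tr}(\tilde H^{(i)}-z)^{-1}+\frac{F_i'}{x_i-F_i}. \tag{7}$$

A given real $x$ is almost surely not an eigenvalue of the minor. Since inertia is additive under Schur complementation, the numbers of eigenvalues of $\tilde H$ and $\tilde H^{(i)}$ below $x$ satisfy

$$n(x)=n^{(i)}(x)+\mathbf 1\{x_i<F_i(x)\}. \tag{8}$$

We need the characteristic function of the self-energy and its second-order approximation,

$$A_i(z,t)=\langle e^{\mathrm it\Sigma_i(z)}\rangle_\xi,\qquad B_i(t)=\prod_{j\ne i}\langle e^{\mathrm it|W_{ij}|^2/x_j}\rangle_\xi.$$

**Lemma 1.** *Let $\|W\|\le\sigma/32$. For $\operatorname{Im}z>0$ we have $|\langle\Sigma_i(z)\rangle|\le C\gamma_i$. For $\operatorname{Im}z\ge0$ and $t\ge0$,*

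$$|A_i(z,t)-1|\le C\gamma_it,\qquad \langle|e^{\mathrm it\Sigma_i(z)}-1|^2\rangle\le C\gamma_it. \tag{9}$$

*For real $x$ and $t$,*

$$|A_i(x,t)-A_i(0,t)|\le C|x|\,\gamma_i|t|\,e^{C\gamma_i|t|}, \tag{10}$$

$$|A_i(0,t)-B_i(t)|\le C\|W\|\,\gamma_i|t|\,e^{C\gamma_i|t|}. \tag{11}$$

*The constant $C$ depends only on $\sigma$.*

*Proof.* We replace the locators $(x_j-z)^{-1}$ by operators that have the same moments but stay bounded on the real axis.

On $L^2(p\,d\xi)$ let $Q$ map a function $\psi$ to the constant

$$Q\psi=\int p(\xi)\,(e^{\mathrm i\xi+1/4}-1)\,\psi(\xi)\,d\xi.$$

Since $\int p\,e^{\mathrm i\xi+1/4}=1$, we have $Q1=0$, $Q^2=0$ and $\|Q\|^2=e^{1/2}-1<1$. In particular $1-Q$ is the inverse of $1+Q$. Define

$$r_j(z)=(1+Q)\,\frac1{a_j+\sigma\xi-\mathrm i\sigma/2-z}\,(1-Q),$$

where the middle factor acts by multiplication. This operator is analytic for $\operatorname{Im}z>-\sigma/4$, with norm at most $16/\sigma$ there.

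Since $p(\xi)e^{\mathrm i\xi+1/4}=p(\xi-\mathrm i/2)$, a shift of contour gives, for $\operatorname{Im}z>0$ and $n\ge0$,

$$(1,r_j(z)^n1)=\int\frac{p(\xi-\mathrm i/2)\,d\xi}{[a_j+\sigma(\xi-\mathrm i/2)-z]^n}=\langle(x_j-z)^{-n}\rangle.$$

Let $r_j$ act on the $j$th factor of $\mathfrak H=\bigotimes_{j\ne i}L^2(p\,d\xi)$, and let $\Omega=\bigotimes1$. The $r_j$ commute. By independence, the average of any polynomial in the locators equals the $\Omega$-expectation of the same polynomial in the $r_j$.

The block-diagonal operator $\mathbf r=\operatorname{diag}(r_j)$ on $\mathbb C^{N-1}\otimes\mathfrak H$ has norm $\max_j\|r_j\|\le16/\sigma$, whatever $N$ is. Hence the series

$$\mathbf G(z)=\sum_{n\ge0}(-1)^n\,\mathbf r\,[(W^{(i)}\otimes1)\,\mathbf r]^n$$

converges and is analytic for $\operatorname{Im}z>-\sigma/4$. In this region the operator $\boldsymbol\Sigma=(u^*\otimes1)\,\mathbf G\,(u\otimes1)$ on $\mathfrak H$ satisfies

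$$\|\boldsymbol\Sigma\|\le\frac{32\gamma_i}{\sigma},\qquad \Big\|\boldsymbol\Sigma-\sum_j|u_j|^2r_j\Big\|\le\frac{512\,\gamma_i\|W\|}{\sigma^2}. \tag{12}$$

For $\operatorname{Im}z>\|W\|$ the ordinary locator series for $\Sigma_i$ converges uniformly in $\xi$. Comparing partial sums gives $\langle\Sigma_i^n\rangle=(\Omega,\boldsymbol\Sigma^n\Omega)$ for all $n$. By analyticity this identity holds for all $\operatorname{Im}z>0$, and the case $n=1$ bounds $\langle\Sigma_i\rangle$. Summing the exponential series, we get

$$A_i(z,t)=(\Omega,e^{\mathrm it\boldsymbol\Sigma(z)}\Omega),\qquad t\ge0.$$

This extends to real $z$ by bounded convergence. In the same way, $B_i(t)$ is the $\Omega$-expectation of $\exp(\mathrm it\sum_j|u_j|^2r_j(0))$.

The first bound in (9) now follows from (12) if $\gamma_it\le1$, and from $|A_i|\le1$ otherwise. The second follows because $|Z-1|^2\le2(1-\operatorname{Re}Z)$ for $|Z|\le1$.

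Cauchy's estimate gives $\|\boldsymbol\Sigma'(x)\|\le C\gamma_i$ on the real axis. Together with (12) and $\|e^X-e^Y\|\le\|X-Y\|e^{\max(\|X\|,\|Y\|)}$, this proves (10) and (11) for $t\ge0$. Complex conjugation gives $t<0$. ∎

### C. The lower bound

We return to (1) and assume that

$$\|V\|\to0\ \text{in probability},\qquad w:=\eta+\Gamma\to0.$$

Fix a large number $M$, to be sent to infinity last, and put $T=M/w$. Choose $\delta_N\to0$ such that $\mathbb P(\|V\|>\delta_N)\to0$.

*Step 1: freezing most of the disorder.* Write $\varepsilon_j=\sqrt{1-\sigma^2}\,\zeta_j+\sigma\xi_j$, with all $\zeta_j,\xi_j$ independent of density $p$. Given $V$ and $\zeta$, the matrix $H-E$ has the form $\tilde H$. Its diagonal entries are $x_j=\varepsilon_j+V_{jj}-E$, and its off-diagonal part has $\|W\|\le2\|V\|$.

We claim that $\sigma$ can be chosen, depending only on $M$ and $E$, so that for all sufficiently small $|V_{jj}|$,

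$$\psi_j(k):=\Big\langle\big|\langle e^{\mathrm ik/x_j}\rangle_\xi\big|^2\Big\rangle_\zeta\ \ge\ e^{-2\pi p(E)(1+1/M)k},\qquad 0\le k\le M^3. \tag{13}$$

From $|Z|^2\ge2\operatorname{Re}Z-1$ we get

$$1-\psi_j(k)\le2\langle1-\cos(k/x_j)\rangle=2k\int p(E-V_{jj}+k/y)\,\frac{1-\cos y}{y^2}\,dy.$$

The integral does not involve $\sigma$, and it tends to $\pi p(E)$ as $(k,V_{jj})\to0$. This proves (13) for $k\le k_0$, with some $k_0>0$ independent of $\sigma$.

For the remaining $k$, write $\psi_j(k)=\langle\cos(k/x-k/\tilde x)\rangle$, where $x,\tilde x$ are copies of $x_j$ with the same $\zeta_j$ and independent $\xi_j$. Both have density at most one, and $\langle|x-\tilde x|\rangle\le\sigma$. Separating the event $\min(|x|,|\tilde x|)<\sigma^{1/3}$ gives

$$1-\psi_j(k)\le(8+M^3)\,\sigma^{1/3}.$$

A small $\sigma$ therefore ensures (13) on $[k_0,M^3]$ as well. We fix such a $\sigma$.

*Step 2: the projection on one site.* Call a pair $(V,i)$ *good* if $\|V\|\le\delta_N$ and $\gamma_i\le M^2w$. Fix a good pair and $\zeta$. For large $N$, Lemma 1 applies and $\gamma_i\le1$. The estimates in this step are uniform in the good pair and in $\zeta$, at fixed $M$.

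We have $\operatorname{tr}f(\tilde H)=-\int n(x)\,df(x)$ and $\int df=0$. By (8), the mean of this trace given $x_i=y$ equals a constant plus

$$\phi_i(y)=\int\mathbb P_\xi\big(F_i(x)\le y\big)\,df(x).$$

This function vanishes at $\pm\infty$. Its derivative is a finite signed measure with Fourier transform $\int e^{\mathrm itx}A_i(x,t)\,df(x)$. Using (10), we obtain

$$\hat\phi_i(t)=\frac{\mathrm i}t\int e^{\mathrm itx}A_i(x,t)\,df(x)=\hat f(t)A_i(0,t)+O\big(\eta\gamma_ie^{C\gamma_i|t|}\big). \tag{14}$$

The division by $t$ is justified as follows. The middle expression is bounded near $t=0$ and is $O(1/|t|)$ at infinity, so it is the transform of an $L^2$ function. That function differs from $\phi_i$ by a constant, which must vanish.

For $|t|\le T$ we have $\gamma_i|t|\le M^3$. For any real $t'$, the definition of $\hat f$ and (9) give

$$|\hat f(t+t')-\hat f(t)|\le\eta\int|\varphi(y)|\,|e^{\mathrm i\eta t'y}-1|\,dy,\qquad |A_i(0,t+t')-A_i(0,t)|\le C\sqrt{\gamma_i|t'|}.$$

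Combining these with (11), (14) and $|\hat f|\le C\eta$ yields

$$|\hat\phi_i(t+t')-\hat f(t)B_i(t)|\le o(\eta)\,e^{C|t'|},\qquad |t|\le T,\ t'\in\mathbb R. \tag{15}$$

Let $p_i$ be the Gaussian density of $x_i$ given $V$ and $\zeta$. Write $\sqrt{p_i(y)}=\int e^{\mathrm it'y}q(t')\,dt'$. Then $|q(t')|\le Ce^{-\sigma^2t'^2/2}$, whatever the mean of $x_i$. By (15),

$$\widehat{\sqrt{p_i}\,\phi_i}\,(t)=\int q(t')\,\hat\phi_i(t+t')\,dt'=\sqrt{p_i(0)}\,\hat f(t)B_i(t)+o(\eta),\qquad |t|\le T.$$

The same argument with $p_i$ in place of $\sqrt{p_i}$ shows that $\int p_i\phi_i=O(\eta)$. Since $T\to\infty$, Plancherel's theorem gives

$$\operatorname{Var}_\xi\phi_i(x_i)\ \ge\ \frac{p_i(0)}{2\pi}\int_{-T}^T|\hat f(t)|^2|B_i(t)|^2\,dt-o(\eta^2/w). \tag{16}$$

*Step 3: averaging.* The factor $p_i(0)$ depends only on $\zeta_i$, and the $j$th factor of $B_i$ only on $\zeta_j$. By (13), for good pairs and $|t|\le T$,

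$$\big\langle p_i(0)|B_i(t)|^2\big\rangle_\zeta=p(E-V_{ii})\prod_{j\ne i}\psi_j(|t||V_{ij}|^2)\ \ge\ (p(E)-o(1))\,e^{-2\pi p(E)(1+1/M)\gamma_i|t|}.$$

The full variance is at least the mean of the variance given $V$ and $\zeta$. By (6), the latter is at least the sum of (16) over the good sites.

Choose $i$ uniformly at random. Then $\gamma_i$ has mean at most $g/N=\Gamma/(\pi p(E))$. Thus $(V,i)$ fails to be good with probability at most $C_0/M^2+o(1)$, where $C_0$ denotes constants depending only on $E$ and $\varphi$. Jensen's inequality for the exponential now gives

$$\operatorname{Var}\operatorname{tr}f(H-E)\ \ge\ \frac1{2\pi\Delta}\int_{-T}^T|\hat f(t)|^2\Big[e^{-2(1+1/M)\Gamma|t|}-\frac{C_0}{M^2}\Big]dt-o\Big(\frac{N\eta^2}{w}\Big).$$

We have $|\hat f|\le C_0\eta$ and $|\hat f(t)|^2e^{-\Gamma|t|}\le C_0\eta^2/(1+w^2t^2)$. Hence the term $C_0/M^2$, the factor $1+1/M$ and the cutoff $T$ each change the integral by at most $C_0\eta^2/(Mw)$. Therefore

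$$\operatorname{Var}\operatorname{tr}f(H-E)\ \ge\ \mathcal V-\Big(\frac{C_0}M+o(1)\Big)\frac{N\eta^2}w.$$

Finally, $\mathcal V$ is at least a positive constant times $N\eta^2/w$ in two cases. If $\int\varphi\ne0$, restrict the integral (5) to $|t|$ below a small multiple of $1/w$. If $\Gamma=O(\eta)$, substitute $t=k/\eta$ in (5). Letting $N\to\infty$ and then $M\to\infty$, we arrive at the main result.

**Theorem 1.** *Fix $E$ and a window $\varphi$. Let $V$ be Hermitian and independent of $H_0$. Suppose that, as $N\to\infty$, $\|V\|\to0$ in probability, $g/N\to0$ and $\eta\to0$. If $\int\varphi\neq0$, or if $\Gamma=O(\eta)$, then*

$$\operatorname{Var}\operatorname{tr}\varphi\Big(\frac{H-E}\eta\Big)\ \ge\ (1-o(1))\,\mathcal V. \tag{17}$$

The indicator window with $\eta=L\Delta$ gives (4). For $c\ll1$ and $\int\varphi\ne0$, a window of width $L\Delta$ falls into one of three regimes.

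- For $L\gg c^{-1}$, the variance is at least the Poisson value $L\int\varphi^2$, to leading order.
- For $c^{-1/2}\ll L\ll c^{-1}$, it is at least $(c/\pi)L^2(\int\varphi)^2$, to leading order. This diverges, whereas the Wigner–Dyson variance of a smooth window is bounded.
- For $L\ll c^{-1/2}$, the bound tends to zero and leaves room for Wigner–Dyson statistics.

At fixed $c$ and $\eta=\Delta$, every window is allowed. If the variances converge to those of a translation-invariant correlation function $R$, self-correlation included, then $R-R_1$ is positive semidefinite. In other words, the form factor $\int e^{\mathrm iks}R(s)\,ds$ is at least $e^{-|k|/c}$.

## III. NON-PERTURBATIVE RESULTS

We now drop the condition on $\|V\|$. Write $\mathcal N_H(I)$ for the number of levels of $H$ in $I$, write $\operatorname{sd}$ for the standard deviation, and let

$$h_{x,\eta}(\lambda)=\frac{\eta^2}{(\lambda-x)^2+\eta^2}=\eta\operatorname{Im}\frac1{\lambda-x-\mathrm i\eta}.$$

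For the Lorentzian window $h_{E,\eta}$, Eq. (5) becomes

$$\mathcal V=\frac{\pi\eta^2}{2\Delta(\eta+\Gamma)}. \tag{18}$$

In this section $C$ denotes absolute constants.

**Theorem 2.** *Let $V$ be any nonrandom Hermitian matrix, with $g=\operatorname{tr}V^2>0$.*

*(a) There are nonrandom numbers $d_i$ with $\sum d_i^2\le g$ such that $D=\operatorname{diag}(\varepsilon_i+d_i)$ satisfies, for every interval $I$ of length at most one,*

$$\big\langle(\mathcal N_H(I)-\mathcal N_D(I))^2\big\rangle^{1/2}\le C\Big[g+\sqrt g\,\ln\Big(2+\frac{N|I|}g\Big)\Big]. \tag{19}$$

*(b) There is a constant $K=K(E)$ such that, if $g/N\to0$ and $\eta\to0$, then for large $N$*

$$\int\frac{K\Gamma/\pi}{(x-E)^2+K^2\Gamma^2}\,\operatorname{Var}\operatorname{tr}h_{x,\eta}(H)\,dx\ \ge\ \frac{\eta^2}{\Delta(\eta+K\Gamma)}. \tag{20}$$

The proof starts from a second consequence of Lemma 1.

**Lemma 2.** *Let $\tilde H=D+W$ be as in Sec. II B, with $\sigma=1$ and $\|W\|\le1/32$. For $\eta=\operatorname{Im}z>0$, the difference $Y(z)=\operatorname{tr}(\tilde H-z)^{-1}-\operatorname{tr}(D-z)^{-1}$ satisfies*

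$$|\langle Y(z)\rangle|\le C\operatorname{tr}W^2,\qquad \operatorname{Var}Y(z)\le C\eta^{-2}\operatorname{tr}W^2.$$

*Proof.* For real $y$,

$$\frac1{y-F_i}-\frac1{y-z}=\mathrm i\int_0^\infty e^{-\mathrm it(y-z)}\big(e^{\mathrm it\Sigma_i}-1\big)\,dt. \tag{21}$$

Put $y=x_i$ and average, using that $x_i$ is independent of $\Sigma_i$. By (7) and (9), site $i$ contributes at most $C\gamma_i\int_0^\infty te^{-t^2/4}dt$ to $|\langle Y\rangle|$.

For the variance, (6) and (7) give

$$\operatorname{Var}Y\le\sum_i\Big\langle\int\Big|\frac{\Sigma_i'}{y-F_i}+\Big(\frac1{y-F_i}-\frac1{y-z}\Big)\Big|^2dy\Big\rangle.$$

The first term has squared $L^2(dy)$ norm $\pi|\Sigma_i'|^2/\operatorname{Im}F_i\le\pi\operatorname{Im}\Sigma_i/\eta^2$. By (21), the second has squared norm $2\pi\int_0^\infty e^{-2\eta t}|e^{\mathrm it\Sigma_i}-1|^2dt$. Both have mean at most $C\gamma_i/\eta^2$ by Lemma 1. Since $\sum_i\gamma_i=\operatorname{tr}W^2$, the lemma follows. ∎

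*Proof of Theorem 2.* Obtain $\tilde V$ from $V$ by replacing each eigenvalue of modulus above $1/64$ by zero. Then $V-\tilde V$ has rank at most $64^2g$. Put $d_i=\tilde V_{ii}$ and $W=\tilde V-\operatorname{diag}(d_i)$, so that $\|W\|\le1/32$ and $\sum d_i^2+\operatorname{tr}W^2\le g$. Lemma 2 applies to $\tilde H=H_0+\tilde V=D+W$. For a function $\theta$, write

$$Z(\theta)=\operatorname{tr}\theta(\tilde H)-\operatorname{tr}\theta(D).$$

(a) We may assume $g\le N$, since otherwise (19) is trivial. By interlacing, $|\mathcal N_H(I)-\mathcal N_{\tilde H}(I)|\le Cg$. It remains to bound $Z(\mathbf 1_I)$.

Let $\alpha<\beta$ be the endpoints of $I$. The smoothed indicator and its derivative are

$$\theta_y(\lambda)=\frac1\pi\operatorname{Im}\int_I\frac{dx}{\lambda-x-\mathrm iy},\qquad \partial_y\theta_y(\lambda)=\frac1\pi\operatorname{Re}\Big[\frac1{\lambda-\beta-\mathrm iy}-\frac1{\lambda-\alpha-\mathrm iy}\Big].$$

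Lemma 2 gives

$$|\langle Z(\theta_y)\rangle|\le Cg,\qquad \operatorname{sd}Z(\theta_y)\le C\sqrt g\,|I|/y,\qquad \operatorname{sd}Z(\partial_y\theta_y)\le C\sqrt g/y.$$

Letting $y\to0$ in the first bound gives $|\langle Z(\mathbf 1_I)\rangle|\le Cg$.

Now take $\eta=g/N$ and $\Theta=(\theta_y-y\partial_y\theta_y)|_{y=\eta}$. Use the second bound at $y=\max(\eta,|I|)$ and integrate the third down to $y=\eta$. This gives

$$\operatorname{sd}Z(\Theta)\le C\sqrt g\,\ln(2+|I|/\eta).$$

Explicitly, $\pi\Theta(\lambda)=k((\beta-\lambda)/\eta)-k((\alpha-\lambda)/\eta)$, with $k(y)=\arctan y+y/(1+y^2)$. Since $|k(y)-\frac\pi2\operatorname{sgn}y|\le C/(1+y^2)$,

$$|\mathbf 1_I-\Theta|\le C(h_{\alpha,\eta}+h_{\beta,\eta}).$$

For either of these Lorentzians $h$, the mean and variance of $\operatorname{tr}h(D)$ are at most $CN\eta=Cg$. By Lemma 2, $|\langle Z(h)\rangle|\le Cg$ and $\operatorname{sd}Z(h)\le C\sqrt g$. Hence $Z(\mathbf 1_I-\Theta)$ has $L^2$ norm at most $C(g+\sqrt g)$, which proves (19).

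(b) We first show that every Lorentzian $h=h_{x,\eta}$ satisfies

$$\operatorname{sd}\operatorname{tr}h(H)\ \ge\ \operatorname{sd}\operatorname{tr}h(D)-C\sqrt g. \tag{22}$$

Write $\operatorname{tr}h(H)=X+Z(h)+U$, with $X=\operatorname{tr}h(D)$ and $U=\operatorname{tr}h(H)-\operatorname{tr}h(\tilde H)$. Let $p_i$ be the density of $x_i=\varepsilon_i+d_i$. Integration by parts gives

$$\operatorname{Cov}(U,X)=\sum_i\big\langle S_i(x_i)\,[h'(H)-h'(\tilde H)]_{ii}\big\rangle,\qquad S_i(y)=\frac1{p_i(y)}\int_y^\infty p_i\,\big(h-\langle h(x_i)\rangle\big).$$

We have $|S_i|\le C\eta$. For $y\ge d_i$ this follows from the monotonicity of $p_i$, from $\int_y^\infty p_i\le Cp_i(y)$, and from $\int h=\pi\eta$. For $y<d_i$, use the complementary integral over $(-\infty,y)$.

By the resolvent identity, $h'(H)-h'(\tilde H)$ has rank at most $4\operatorname{rank}(V-\tilde V)$. Its norm is at most $2/\eta$, so its trace norm is at most $Cg/\eta$. Thus $|\operatorname{Cov}(U,X)|\le Cg$. The Cauchy–Schwarz inequality and Lemma 2 give

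$$\operatorname{sd}\operatorname{tr}h(H)\cdot\operatorname{sd}X\ \ge\ \operatorname{Var}X-C\sqrt g\,\operatorname{sd}X-Cg.$$

This proves (22) when $\operatorname{sd}X\ge\sqrt g$. Otherwise (22) is trivial.

Put $\eta_1=\eta+K\Gamma$. Since $\eta_1\to0$ and $N^{-1}\sum|d_i|\le\sqrt{g/N}\to0$, independence gives

$$\operatorname{Var}\operatorname{tr}h_{E,\eta_1}(D)=(1+o(1))\,\frac{\pi\eta_1}{2\Delta}.$$

Also $\eta_1/\Delta\ge K\pi p(E)^2g$. For a sufficiently large $K(E)$, (22) therefore yields $\operatorname{Var}\operatorname{tr}h_{E,\eta_1}(H)\ge\eta_1/\Delta$.

Widths of Lorentzians add under convolution, so the average of $h_{x,\eta}$ with the weight in (20) equals $(\eta/\eta_1)h_{E,\eta_1}$. Convexity of the variance gives (20). ∎

Equation (20) agrees with (18) up to constants. On average over the window position, it excludes a bounded variance beyond order $\sqrt g$ level spacings, whatever the norm of $V$.

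Part (a) determines the compressibility. Take $I=[E,E+L\Delta)$ with $L$ fixed, and let $g$ stay bounded. The levels of $D$ are independent and $N^{-1}\sum|d_i|\to0$. On the scale $\Delta$ they therefore converge to a Poisson process of unit intensity, and $\operatorname{Var}\mathcal N_D(I)\to L$. The right side of (19) is $O(\ln(2+L))$. It tends to zero if $g\to0$, in which case the two integer counts agree with probability tending to one. The same holds for any finite family of intervals on this scale.

**Corollary.** *Let $V$ be nonrandom and Hermitian, and fix $E$. If $\operatorname{tr}V^2\to0$, the levels of $(H-E)/\Delta$ converge in law to the Poisson process of unit intensity. If $\operatorname{tr}V^2$ stays bounded, then $\chi=1$, in the sense that*

$$\limsup_{N\to\infty}\Big|\frac{\operatorname{Var}\mathcal N_H(I)}L-1\Big|=O\Big(\frac{\ln L}{\sqrt L}\Big),\qquad L\to\infty.$$

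## IV. TWO EXAMPLES

Let $m=\langle(\varepsilon-E-\mathrm i0)^{-1}\rangle$. Then $\operatorname{Im}m=\pi p(E)$ and $\operatorname{Re}m=-2e^{-E^2}\int_0^Ee^{y^2}dy$.

**Theorem 3.** *Take the Lorentzian window $h=h_{E,\eta}$.*

*(a) Let $V$ be the real or complex RP matrix, with zero diagonal and independent centred Gaussian entries of common variance above it. If $g\to\infty$, $g/N\to0$, and $\eta/\Gamma$ is any fixed positive number, then $\operatorname{Var}\operatorname{tr}h(H)=(1+o(1))\mathcal V$.*

*(b) Let $E\ne0$, and let every entry of $V$ equal $\lambda/N$, with $\lambda=-\operatorname{Re}m/|m|^2$. If $\eta=\ell/N$ with $\ell$ fixed and sufficiently large, then $\limsup_N\operatorname{Var}\operatorname{tr}h(H)/\mathcal V<1$.*

*Proof.* Both examples are invariant under permutations of the sites. Put $z=E+\mathrm i\eta$ and $F(z)=z-V_{11}+\Sigma_1(z)$, with $\Sigma_1$ the self-energy of site 1 in $H$. By (7), the part of $\operatorname{tr}h(H)$ that depends on $\varepsilon_1$ is $\eta\operatorname{Im}[F'/(\varepsilon_1-F)]$.

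Suppose that $(F-z)/\eta$ is bounded in $L^2$. Then the $N$ diagonal entries contribute to the right side of (6) the amount

$$N\eta^2\Big\langle\int p(y)\Big[\operatorname{Im}\frac{F'}{y-F}\Big]^2dy\Big\rangle=\frac{\pi\eta}{2\Delta}\Big[\Big\langle\frac{\eta|F'|^2}{\operatorname{Im}F}\Big\rangle+o(1)\Big]. \tag{23}$$

Indeed, replacing $p(y)$ by $p(E)$ gives the main term exactly. Since $|F'|\le\operatorname{Im}F/\eta$, the error is at most

$$N\Big\langle\operatorname{Im}F\int|p(y)-p(E)|\,\frac{\operatorname{Im}F}{|y-F|^2}\,dy\Big\rangle.$$

The integral is bounded, and it tends to zero in probability because $F\to E$. So the error is $o(N\eta)$.

Below, $z_1$ ranges over the disc $|z_1-z|\le\eta/2$, and all estimates are uniform in $z_1$.

(a) Put $v^2=g/[N(N-1)]$, so that $Nv^2$ is of order $\eta$ and $N\eta\to\infty$. The standard norm estimate $\mathbb P(\|V\|>Cv\sqrt N)\le Ce^{-N}$ [7] shows that Theorem 1 applies. Only the upper bound remains.

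Treat $V$ as one more variable in (6). The Gaussian Poincaré inequality [6] bounds its contribution by $Cv^2\langle\operatorname{tr}h'(H)^2\rangle$. We have $h'^2\le h/\eta^2$, and (7) gives Wegner's bound $\langle\operatorname{Im}\operatorname{tr}(H-z)^{-1}\rangle\le\sqrt\pi N$. This contribution is therefore $O(1)$, while $\mathcal V\to\infty$.

Let $G=(H^{(1)}-z_1)^{-1}$. Given the minor, $\Sigma_1(z_1)$ is a Gaussian quadratic form with mean $v^2\operatorname{tr}G$ and variance at most $2v^4\operatorname{tr}G^*G$. By Wegner's bound, this variance has mean $O(v^4N/\eta)=o(\eta^2)$.

Next, $N^{-1}\operatorname{tr}G\to m$ in $L^2$. Without $V$ this holds because the mean converges and the variance is $O(1/(N\eta))$. On the event $\|V\|\le1/32$, Lemma 2 bounds the mean square change caused by $V$ by $C(g/N)^2+Cg/(N\eta)^2\to0$. The complementary event is exponentially unlikely, and on it the change is $O(N)$.

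Hence $\Sigma_1(z_1)/\eta\to(\Gamma/\eta)\,m/\operatorname{Im}m$ in $L^2$. Cauchy's formula gives $F'(z)\to1$ in $L^2$. The bracket in (23) thus tends to $\eta/(\eta+\Gamma)$, which matches (18).

(b) The determinant formula for a rank-one perturbation gives

$$F=z+\frac\tau N,\qquad \tau(z)=-\frac\lambda{1+\lambda m_N(z)},\qquad m_N(z)=\frac1N\sum_{j\ge2}\frac1{\varepsilon_j-z}.$$

Constants may now depend on $E$. The terms of $m_N(z_1)$ are independent, are bounded by $2/\ell$, and have total variance $O(1/\ell)$. For large $N$, Bernstein's inequality [6] gives

$$\mathbb P\big(|m_N(z_1)-m|>\ell^{-1/4}\big)\le4e^{-\sqrt\ell/C}.$$

Let $\rho=\min_{j\ge2}|\varepsilon_j-E|$. The moments of $N\rho$ are bounded in $N$, and

$$|\tau(z_1)|\le1/\operatorname{Im}m_N(z_1)\le C\big(\ell+(N\rho)^2/\ell\big).$$

So $\tau$ has $L^4$ norm $O(\ell)$, and (23) applies at fixed $\ell$. The two estimates also show that $\tau(z_1)\to\tau_0=-\lambda/(1+\lambda m)$ in $L^2$, when first $N\to\infty$ and then $\ell\to\infty$. By Cauchy's formula, $b:=\eta\tau'(z)\to0$ in the same sense.

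Here $g=\lambda^2$ and $|1+\lambda m|=\operatorname{Im}m/|m|$. Therefore

$$\operatorname{Im}\tau_0=\kappa N\Gamma,\qquad \kappa=|m|^2/(\operatorname{Im}m)^2>1,$$

where $N\Gamma=\lambda^2\operatorname{Im}m$ is a positive constant. Since $\operatorname{Im}\tau\ge0$,

$$\frac{\eta|F'|^2}{\operatorname{Im}F}=\frac{|1+b/\ell|^2}{1+\operatorname{Im}\tau/\ell}\le1-\frac{\operatorname{Im}\tau}\ell+\frac{2|b|}\ell+\frac{|\tau|^2+|b|^2}{\ell^2}.$$

The upper limit in $N$ of the bracket in (23) is thus at most $1-\kappa N\Gamma/\ell+o(1/\ell)$. On the other hand, (18) gives $\mathcal V\ge\frac{\pi\eta}{2\Delta}(1-N\Gamma/\ell)$. As $\kappa>1$, the claim follows. ∎

Part (a) shows that neither the prefactor nor the rate $2\Gamma$ in (5) can be improved in Theorem 1. Part (b) shows that the norm condition cannot be dropped at any $E\ne0$.

We close this section by comparing with earlier work. The Gaussian model is well understood through exact formulas and their asymptotics [8–11], which include the scale $c^{-1/2}$. Duits and Johansson [12] analysed the corresponding mesoscopic fluctuations rigorously for Dyson's Brownian motion. The value in Theorem 3(a) is thus known, and we proved it only to make the optimality statement self-contained. Rank-one perturbations of Poisson spectra were studied in [13].

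Venturelli et al. [3] obtained the function in (4) by replicas and conjectured that it does not depend on the ensemble of $V$. Supersymmetry, replica and free-probability calculations have since recovered it for Lévy [4], Wigner and rotationally invariant [5] perturbations. Equality cannot hold for all $V$, because a diagonal $V$ leaves the levels independent. Theorem 1 shows that one inequality holds for all $V$ of vanishing norm.

Von Soosten and Warzel [14] proved Poisson statistics for Gaussian $V$ with $g\le N^{-\epsilon}$ and any bounded diagonal density. Our corollary needs the Gaussian density, but allows every $V$ and any rate $g\to0$. The local laws of [15] allow an arbitrary $H_0$ and take $V$ to be a Wigner matrix. All these works use the randomness of $V$, while Theorems 1 and 2 use only that of $H_0$.

Lemma 1 combines two older ideas: the augmented-space representation of disorder averages [16], and contour deformation in the locator expansion [17,18]. Summing the latter path by path requires the matrix $(|V_{ij}|)$ to be small. For the RP matrix its norm is of order $\sqrt g$, so that route fails in the Wigner–Dyson regime. Conjugation by $1+Q$ lets us use $\|V\|$, which is of order $\sqrt{g/N}$.

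## V. CONCLUSIONS

For Gaussian diagonal disorder, the Lorentzian of Ref. [2] bounds the level fluctuations from below for every independent perturbation with vanishing norm and $g=o(N)$. Within this class, and as measured by Lorentzian windows on the scale $\Gamma\gg\Delta$, the RP model is asymptotically the most rigid at given $g$. For nonrandom perturbations of any norm, a Wigner–Dyson variance over $L$ levels, on average over the window position, requires $\operatorname{tr}V^2$ at least of order $L^2$ (in the range $g,L=o(N)$). A compressibility different from one requires $\operatorname{tr}V^2$ to be unbounded.

We have not decided whether the sharp bound (17) holds at the band centre without the norm condition. The rank-one example gives no obstruction there, since $\operatorname{Re}m=0$. Our proofs also use the analyticity of the Gaussian density, and do not cover rough disorder.

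Theorems 1 and 2 apply to real symmetric and complex Hermitian $V$ with the same constants, and both symmetry classes attain the bound in Theorem 3(a). The symplectic model, whose diagonal entries come in equal pairs, has not been treated.

## REFERENCES

[1] N. Rosenzweig and C. E. Porter, Phys. Rev. **120**, 1698 (1960).

[2] A. Altland, M. Janssen and B. Shapiro, *Perturbation theory for the Rosenzweig–Porter matrix model*, cond-mat/9705227.

[3] D. Venturelli, L. F. Cugliandolo, G. Schehr and M. Tarzia, *Replica approach to the generalized Rosenzweig–Porter model*, arXiv:2209.11732.

[4] E. Safonova, A. Lunkin and M. Feigel'man, arXiv:2505.23903.

[5] V. Delapalme, L. F. Cugliandolo, A. K. Hartmann, M. Tarzia and D. Venturelli, *Level statistics in the fractal phase of generalized Rosenzweig–Porter models*, arXiv:2607.09444.

[6] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Chaps. 2 and 3.

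[7] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018), Sec. 4.4.

[8] T. Guhr, Phys. Rev. Lett. **76**, 2258 (1996).

[9] H. Kunz and B. Shapiro, Phys. Rev. E **58**, 400 (1998).

[10] K. M. Frahm, T. Guhr and A. Müller-Groeling, cond-mat/9801298.

[11] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. **17**, 122002 (2015).

[12] M. Duits and K. Johansson, Mem. Amer. Math. Soc. **255**, no. 1222 (2018).

[13] E. Bogomolny, U. Gerland and C. Schmit, Phys. Rev. E **63**, 036206 (2001).

[14] P. von Soosten and S. Warzel, arXiv:1705.00923, Theorem 1.5.

[15] G. Cipolloni, L. Erdős and J. Henheik, *On a Rosenzweig–Porter-type model*, arXiv:2607.02446.

[16] A. Mookerjee, J. Phys. C **6**, L205 (1973); see also J. H. Schenker, math-ph/0403063.

[17] F. Constantinescu, J. Fröhlich and T. Spencer, J. Stat. Phys. **34**, 571 (1984).

[18] M. Kaminaga, M. Krishna and S. Nakamura, arXiv:1205.0077.
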